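# Capacity, overlap and the price of tuning a multi-scale smoother under spatial confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for spatial confounding with a multi-scale dictionary involves one smoothing penalty per scale, and these penalties are usually chosen after the outcome has been seen. For fixed penalties, the information lost about the exposure coefficient depends on the penalized collinear overlap and not on the effective degrees of freedom. We ask whether the price of choosing the penalties is likewise controlled by overlap alone. It is for one penalty, but not for two or more. Suppose that $p\ge2$ penalties are tuned by an arbitrary rule, with degrees of freedom at most $k$ and overlap at most $\bar\eta$. In the Gaussian working model, the smallest critical value valid for all designs is
$$\{2(p-1)\bar\eta\log k\}^{1/2}+(1-\bar\eta)^{1/2}z_{1-\alpha/2}+o(1),\qquad k\to\infty .$$
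We also give a closed-form interval valid in finite samples and determine the order of the critical value for all $p$ and $k$. The dependence on capacity disappears when the kernels commute, yet it occurs in full for two Gaussian radial bases and an intercept. The results yield benchmark partial identification intervals that remain valid after tuning.

## 1. Introduction

A spatial smoother is added to a disease model to absorb unmeasured background risk, and the exposure estimate depends on the scales at which it operates (Paciorek, 2010). For the additive Poisson risk model, Pan (2026) distinguishes the total capacity of the smoother, measured by its effective degrees of freedom $\mathrm{EDF}$, from its penalized collinear overlap $\eta_{\rm pen}$ with the exposure. That paper shows that the fraction of information lost equals $\eta_{\rm pen}$, whatever the capacity. It recommends reporting both quantities and, since the scale of confounding is unknown, using a dictionary with several bandwidths.

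The information identity treats the smoother as fixed. An analyst with several scales will typically give each its own penalty and select the penalties from the data. This raises the question of how much wider the interval must then be, and whether overlap still controls the answer.

Earlier work on data-driven tuning falls into three groups. The first concerns one tuning parameter. A single ridge penalty generates ordered smoothers (Kneip, 1994), which can be tuned for prediction at a dimension-free cost, and a choice among $q$ such families adds a cost of order $\log q$ (Bellec & Yang, 2020). Armstrong & Kolesár (2018) correct kernel confidence intervals for the choice of one bandwidth. The second group concerns variable selection. Berk et al. (2013) reduce validity under every selection rule to simultaneous inference, and Bachoc et al. (2018) give upper and lower bounds whose worst-case order is $\{s\log(N/s)\}^{1/2}$ for $s$ regressors out of $N$. The third group allows several continuous parameters, either by approximating the uncertainty of a particular selector (Wood et al., 2016) or through tube volumes evaluated for the design at hand (Sun & Loader, 1994).

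These results leave the question open. Several penalties generate a continuum of smoothers that are neither ordered nor commuting. The size of a logarithmic grid of penalties depends on the spread of the kernel eigenvalues, which can be arbitrarily large. Bounds for subsets of $k$ dictionary columns grow at least like $k^{1/2}$. We know of no sharp result in terms of degrees of freedom and overlap, and we make three contributions.

First, we show that the termwise degrees of freedom are coordinates in which the smoother is monotone and Lipschitz in trace norm, with constant one for all kernels. This gives covering numbers free of sample size, dictionary size and conditioning.

Second, we determine the worst-case critical value up to an additive $o(1)$. One penalty carries no capacity cost, and each further penalty adds $2\bar\eta\log k$ to the square of the leading term.

Third, we represent the multi-penalty smoother as a mixture of ordered families. This gives an explicit finite-sample interval whose order is optimal for every number of penalties, and it extends the benchmark bounds of Pan (2026) to tuned smoothers.

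Section 2 defines the model, Section 3 states the results, Section 4 gives two illustrations, and Section 5 concludes. Proofs are in the Supplementary Material that follows.

## 2. Problem Setup and Multi-Scale Working Model

The counts $Y_1,\dots,Y_n$ are independent Poisson variables with means $\mu_j=o_j(H\beta_H+\beta x^\circ+f^\circ)_j$. Here $o_j$ is an offset, $H$ holds known covariates, $x^\circ$ is the exposure and $f^\circ$ is an arbitrary fixed confounding field. The dictionary consists of $p$ basis matrices $F_1,\dots,F_p$, one per scale.

As in Pan (2026, §3.1), we hold the Fisher weights $W=\operatorname{diag}(o_j^2/\mu_j)$ fixed. Let $\mathcal V\subseteq\mathbb R^n$ be the orthogonal complement of the columns of $W^{1/2}H$. Multiplying the rates $Y_j/o_j$, the exposure, the field and the bases by $W^{1/2}$ and projecting on $\mathcal V$ gives $y$, $x\neq0$, $f$ and $B_i$, with
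$$y=\beta x+f+\varepsilon. \tag{1}$$
The noise has mean zero and identity covariance on $\mathcal V$. Except in Proposition 2, we take it to be Gaussian.

Write $t_i=1/\lambda_i$ for the inverse penalties, with $t_i=0$ when basis $i$ is omitted. Put
$$K_i=B_iB_i^{\mathsf T},\qquad K(t)=\sum_{i=1}^pt_iK_i,\qquad M_t=\{I+K(t)\}^{-1},\qquad S_t=I-M_t .$$
Minimizing $\|y-\beta x-\sum_iB_i\gamma_i\|^2+\sum_i\lambda_i\|\gamma_i\|^2$ gives
$$\hat\beta_t=\frac{x^{\mathsf T}M_ty}{\mathcal I(t)},\qquad \mathcal I(t)=x^{\mathsf T}M_tx=\|x\|^2\{1-\eta_{\rm pen}(t)\}, \tag{2}$$
where $\eta_{\rm pen}(t)=x^{\mathsf T}S_tx/\|x\|^2$. The capacity is $\mathrm{EDF}(t)=\operatorname{tr}S_t$. For equal penalties these are the quantities of Pan (2026).

The mean $\theta_t=E\hat\beta_t$ is the exposure coefficient at adjustment $t$. It equals $\beta$ when $f=0$, and Section 3.4 treats the bias otherwise. The error can be standardized by the penalized information or by the exact standard deviation:
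$$Z_t=\mathcal I(t)^{1/2}(\hat\beta_t-\theta_t)=\frac{x^{\mathsf T}M_t\varepsilon}{(x^{\mathsf T}M_tx)^{1/2}},\qquad Z_t^*=u_t^{\mathsf T}\varepsilon,\quad u_t=\frac{M_tx}{\|M_tx\|}.$$
Since $M_t^2\preceq M_t$ in the Loewner order, $|Z_t|\le|Z_t^*|$.

The fits whose two diagnostics lie below prespecified limits form the set
$$\mathcal T=\{t\in[0,\infty)^p:\ \mathrm{EDF}(t)\le k,\ \eta_{\rm pen}(t)\le\bar\eta\}.$$
Both diagnostics are nondecreasing in each $t_i$, so $0\le s\le t$ and $t\in\mathcal T$ imply $s\in\mathcal T$. Inequalities between vectors are coordinatewise.

A *design* is a finite-dimensional Euclidean space $\mathcal V$ with a nonzero vector $x$ and positive semidefinite $K_1,\dots,K_p$. Define
$$c_\alpha(p,k,\bar\eta)=\sup_{\text{designs}}\ \Big\{(1-\alpha)\text{ quantile of }\sup_{t\in\mathcal T}|Z_t|\Big\},$$
and define $c^*_\alpha\ge c_\alpha$ in the same way from $Z_t^*$. As in Berk et al. (2013), $c_\alpha$ is the smallest $c$ such that $\hat\beta_{\hat t}\pm c\,\mathcal I(\hat t)^{-1/2}$ covers $\theta_{\hat t}$ with probability at least $1-\alpha$, for every design and every data-dependent $\hat t\in\mathcal T$. We write $z_q$ for the standard normal $q$ quantile.

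## 3. Capacity, Overlap and Simultaneous Inference

### 3.1. Termwise Degrees of Freedom as Coordinates

The penalties are poor coordinates for the smoother, because the values of $t_i$ at which the fit changes depend on all the other penalties. We use instead the termwise degrees of freedom familiar from additive models,
$$g_i(t)=t_i\operatorname{tr}(K_iM_t),\qquad \sum_{i=1}^pg_i(t)=\mathrm{EDF}(t).$$
A zero kernel can be deleted, so here we take every $K_i\ne0$.

**Proposition 1.** Let $s,t\in[0,\infty)^p$.

(i) If $g(s)\le g(t)$, then $s\le t$ and $S_s\preceq S_t$. Every vector $a$ with $0\le a\le g(t)$ is a value of $g$.

(ii) In trace norm, $\|S_s-S_t\|_{\rm tr}\le\sum_i|g_i(s)-g_i(t)|$.

(iii) For $0<\delta\le1$, the set $\{M_tx/\|x\|:t\in\mathcal T\}$ has a $2\delta$-net consisting of at most $2\delta^{-2}(1+pk/\delta)^{p-1}$ of its points.

The proof is in Section A.1. Part (i) extends the parametrization of ordered smoothers by their trace (Kneip, 1994), using the monotone fixed-point argument of Yates (1995). The exponent in (iii) is $p-1$ because fixing all but one of the $g_i$ leaves an ordered family, whose covering number does not involve $k$.

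### 3.2. Sharp Critical Value for Several Penalties

Proposition 1 allows about $k^{p-1}$ essentially different estimators. Our main result shows that nearly this many can occur, all with overlap just below $\bar\eta$ and almost independent apart from their common component along $x$.

**Theorem 1.** Fix $p\ge2$ and $\alpha,\bar\eta\in(0,1)$, and let
$$\bar c_k=\{2(p-1)\bar\eta\log k\}^{1/2}+(1-\bar\eta)^{1/2}z_{1-\alpha/2}. \tag{3}$$
As $k\to\infty$, both $c_\alpha(p,k,\bar\eta)$ and $c_\alpha^*(p,k,\bar\eta)$ equal $\bar c_k+o(1)$.

The proof is in Sections A.2 and A.3. The lower bound applies when $f=0$, in which case every $\hat\beta_t$ is unbiased for $\beta$. In the designs constructed there, an analyst with two penalties can reject the true $\beta$ at any fixed critical value with probability tending to one, while reporting an overlap below one per cent.

The upper bound extends to Poisson counts when no unit has much influence.

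**Assumption 1.** Along a sequence of designs with $k\to\infty$, the counts are independent Poisson variables with $\mu_j\ge\mu_->0$, the matrix $W$ holds the true Fisher weights, and $\zeta=\sup_{t\in\mathcal T}\max_j|u_{t,j}|\mu_j^{-1/2}=o(1/\log k)$.

**Proposition 2.** For fixed $p\ge2$ and $\alpha,\bar\eta\in(0,1)$, Assumption 1 implies $\liminf\Pr(\sup_{\mathcal T}|Z_t^*|\le\bar c_k)\ge1-\alpha$.

The growth in $k$ requires kernels whose eigenvectors are rotated relative to one another.

**Proposition 3.** If $K_1,\dots,K_p$ commute, then for every $k$ the $1-\alpha$ quantile of $\sup_{\mathcal T}|Z_t|$ is at most
$$(1-\bar\eta)^{-1/2}\big[Cp^{1/2}+\{2\log(1/\alpha)\}^{1/2}\big],$$
where $C$ is an absolute constant.

The proofs are in Sections A.2 and A.4. Stationary kernels on a periodic lattice commute when the weights are constant and $H$ is an intercept, so an analysis of that setting would miss the effect in Theorem 1.

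### 3.3. Closed-Form Intervals in Finite Samples

A ridge fit is a determinant-weighted average of subset regressions (Leamer & Chamberlain, 1976; Dereziński et al., 2020). There are exponentially many subsets. We group them by the number of columns taken from each of the last $p-1$ bases, and show that each group is ordered in the remaining penalty.

**Proposition 4.** There are finitely many continuous, Loewner nonincreasing functions $M^{(\mathbf n)}$ on $[0,\infty)$, indexed by vectors $\mathbf n=(n_2,\dots,n_p)$ of nonnegative integers and satisfying $0\preceq M^{(\mathbf n)}\preceq I$, and probability weights $w_{\mathbf n}(t)$, such that
$$M_t=\sum_{\mathbf n}w_{\mathbf n}(t)M^{(\mathbf n)}(t_1),\qquad \sum_{\mathbf n}w_{\mathbf n}(t)\,n_i=g_i(t)\quad(i=2,\dots,p). \tag{4}$$

The proof, in Section A.5, uses the stable polynomial method of Borcea et al. (2009). The logarithm of the effective number of groups is
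$$\Psi(p,k)=(p-1)\log\Big(1+\frac{k}{p-1}\Big)+k\log\Big(1+\frac{p-1}{k}\Big),\qquad \Psi(1,k)=0 .$$

**Theorem 2.** Fix $k>0$, $\bar v>0$ and positive $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2=\alpha<1$. Let $L=\Psi(p,k)+\log(2/\alpha_2)$, $v_t=\eta_{\rm pen}(t)/\{1-\eta_{\rm pen}(t)\}$ and
$$r(t)=\frac1{\|x\|}\Big\{z_{1-\alpha_1/2}+\Big(\frac L2\Big)^{1/2}\Big(\bar v^{1/2}+\frac{v_t}{\bar v^{1/2}}\Big)\Big\}. \tag{5}$$
For every $p\ge1$ and every design,
$$\Pr\big\{|\hat\beta_t-\theta_t|\le r(t)\text{ for all }t\text{ with }\mathrm{EDF}(t)\le k\big\}\ge1-\alpha .$$

No bound on overlap is imposed here, and $\bar v$ only sets where the interval is tightest. If $v_t=\bar v$ and $\eta=\eta_{\rm pen}(t)$, the multiplier of $\mathcal I(t)^{-1/2}$ is
$$(2\eta L)^{1/2}+(1-\eta)^{1/2}z_{1-\alpha_1/2}. \tag{6}$$
For fixed $p\ge2$, $\eta=\bar\eta$ and $\alpha_2=1/\log k$, this equals (3) up to $o(1)$. The function $\Psi$ also gives the correct order when $p$ is not fixed.

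**Theorem 3.** There is an absolute constant $C$ such that, for all $p\ge1$, $k\ge1$ and $\alpha,\bar\eta\in(0,1/2]$,
$$C^{-1}\le\frac{c_\alpha(p,k,\bar\eta)^2}{\log(1/\alpha)+\bar\eta\,\Psi(p,k)}\le C .$$

The proofs are in Sections A.6 and A.7. For $p=1$ the critical value is bounded in $k$, as the theory of ordered smoothers would suggest. For $p\gg k$ we have $\Psi\asymp k\log(p/k)$, which is the order for sparse variable selection, although each penalty may now control a basis of any rank. For $2\le p\ll k$ we have $\Psi\asymp p\log(k/p)$.

### 3.4. Benchmark Partial Identification after Tuning

Let $V\in\mathcal V$ be a whitened benchmark covariate that is not proportional to $x$. Adding it without a penalty gives coefficients $\hat\beta_{a,t}$ for $x$ and $\hat\phi_t$ for $V$. Write $\hat d_t=\hat\beta_t-\hat\beta_{a,t}$, $\theta_{a,t}=E\hat\beta_{a,t}$ and $d_t=E\hat d_t$. At adjustment $t$, the benchmark assumption of Pan (2026) states that
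$$\beta\in\Theta_\Gamma(t)=\big[\theta_{a,t}-\Gamma|d_t|,\ \theta_{a,t}+\Gamma|d_t|\big].$$

The estimator $\hat\beta_{a,t}$ has the form (2) for the design projected on $V^\perp$. Likewise, $\hat\phi_t$ has that form for the design with exposure $V$ projected on $x^\perp$. Let $r_a(t)$ and $r_V(t)$ be the half-widths (5) for these two designs, each with error probability $\alpha/2$, and put $\pi_t=x^{\mathsf T}M_tV/\mathcal I(t)$.

**Proposition 5.** With probability at least $1-\alpha$, the interval
$$\hat\beta_{a,t}\pm\big[r_a(t)+\Gamma\{|\hat d_t|+|\pi_t|\,r_V(t)\}\big]$$
contains $\Theta_\Gamma(t)$ for all $\Gamma\ge0$ and all $t$ with $\mathrm{EDF}(t)\le k$.

The proof is in Section A.8. On this event, the reported interval contains $\beta$ whenever the benchmark assumption holds at the selected $(t,\Gamma)$, however they were selected.

## 4. Analytic Illustrations

### 4.1. Two Gaussian Bases That Attain the Bound

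For $p=2$, the lower bound in Theorem 1 is attained by Gaussian radial bases $\exp\{-\|s-s'\|^2/(2\ell_i^2)\}$ with any given bandwidths $\ell_1,\ell_2$.

Let $m=\lfloor k\rfloor$ and place unit $l$ at $(lh,lD)$ for $l=0,\dots,m$. Only unit $0$ is exposed, with $x_0^\circ=1$, and $H$ is an intercept. The Fisher weight is $\bar v=\bar\eta/(1-\bar\eta)$ at unit $0$ and one elsewhere. The first basis has knots $(0,lD)$ and the second has knots $((m+1)h,lD)$, for $l=1,\dots,m$.

As $D\to\infty$, the fit converges to generalized least squares with independent random effects at units $l\ge1$, of variances
$$\tau_l=t_1e^{-l^2h^2/\ell_1^2}+t_2e^{-(m+1-l)^2h^2/\ell_2^2}.$$
Thus $\hat\beta_t$ is the rate at unit $0$ minus the average of the other rates with weights $\omega_l=1/(1+\tau_l)$, and $\mathcal I(t)^{-1}=1/\bar v+1/\sum_l\omega_l$.

For $j\in\{1,\dots,m\}$ choose
$$t_1=e^{(j-1/2)^2h^2/\ell_1^2},\qquad t_2=e^{(m+1/2-j)^2h^2/\ell_2^2}.$$
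As $h\to\infty$, the first basis absorbs the units $1\le l<j$ and the second absorbs the units $l>j$, while $\tau_j\to0$. The two penalties therefore select unit $j$ as the sole control.

The limiting overlap is $\bar\eta(1-1/m)$, and $\mathrm{EDF}<\dim\mathcal V=m$, so these $m$ fits eventually lie in $\mathcal T$. Their statistics converge to $(1-\bar\eta)^{1/2}\xi_0-\bar\eta^{1/2}\xi_j$, with $\xi_0,\dots,\xi_m$ independent standard normal. The largest absolute value is
$$(1-\bar\eta)^{1/2}|\xi_0|+(2\bar\eta\log m)^{1/2}+o_p(1),$$
whose $1-\alpha$ quantile is (3) up to $o(1)$.

### 4.2. Size of the Correction

Table 1 evaluates (6). Its last column corresponds to the simulation dictionary of Pan (2026), which has four bandwidths and 196 basis functions. For comparison, the Scheffé multiplier for the 197 dimensions of the exposure and that dictionary is about 14.9.

*Table 1. Multiplier (6) at level 0.90, with $\alpha_1=\alpha_2=0.05$. The value without tuning is 1.64.*

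| Overlap | $p=1$, any $k$ | $p=2$, $k=20$ | $p=2$, $k=196$ | $p=4$, $k=20$ | $p=4$, $k=196$ |
|---|---|---|---|---|---|
| 0.1 | 2.72 | 3.10 | 3.27 | 3.45 | 3.82 |
| 0.5 | 3.31 | 4.16 | 4.54 | 4.93 | 5.77 |

## 5. Discussion and Conclusion

Overlap determines the information lost by a given smoother, and it bounds the price of tuning one penalty. With several penalties, that price also depends on capacity, through the product $(p-1)\bar\eta\log k$. The two diagnostics and the number of tuned penalties are therefore enough to correct an interval for tuning, and neither diagnostic can be left out of the sharp formula.

Theorems 1 and 3 describe the worst case over designs and selection rules. The extremal kernels have eigenvalues of very different sizes, so a particular design may need a much smaller correction. We do not claim that marginal likelihood or cross-validation attains the bound. The finite-sample results use the Gaussian working model, and the Poisson result uses the true Fisher weights. Estimated weights, spatially dependent errors and continuous tuning of the bandwidths remain to be treated.

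## Supplementary Material

Throughout we rescale so that $\|x\|=1$ and write $\varepsilon_0=x^{\mathsf T}\varepsilon$.

### A.1. Proof of Proposition 1

(i) Suppose that $g(s)\le g(t)$. Since $\operatorname{tr}(K_iM_s)>0$, the equality $t_i=0$ forces $s_i=0$. If $s\le t$ fails, then $\rho=\max_{i:t_i>0}s_i/t_i>1$. Hence $I+K(s)\prec\rho\{I+K(t)\}$, so $\rho M_s\succ M_t$. At a maximizing index,
$$g_i(s)=\rho t_i\operatorname{tr}(K_iM_s)>g_i(t),$$
which is a contradiction. Thus $s\le t$, and $S_s\preceq S_t$ follows.

Now let $0\le a\le g(t)$ and define $\Phi_i(s)=a_i/\operatorname{tr}(K_iM_s)$. The map $\Phi$ is continuous and order preserving on $[0,\infty)^p$, and $\Phi(t)\le t$. Its iterates from $t$ decrease to a fixed point $s$, which satisfies $g(s)=a$.

(ii) By (i), there is $t'$ such that $g(t')$ is the coordinatewise minimum of $g(s)$ and $g(t)$, and both $S_s-S_{t'}$ and $S_t-S_{t'}$ are positive semidefinite. Their trace norms equal their traces, which sum to $\sum_i|g_i(s)-g_i(t)|$.

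(iii) Given $t\in\mathcal T$, keep $g_1(t)$ and round $g_2(t),\dots,g_p(t)$ down to multiples of $\delta/p$. By (i), the result is $g(t')$ for some $t'\le t$, so $t'\in\mathcal T$. By (ii), $\|M_tx-M_{t'}x\|\le\delta$.

The rounded coordinates divide the points $t'$ into at most $(1+pk/\delta)^{p-1}$ classes. Within a class the matrices $M_{t'}$ are totally ordered, by (i). The difference $E$ of two of them, taken in the appropriate order, satisfies $0\preceq E\preceq I$, so $\|Ex\|^2\le x^{\mathsf T}Ex$.

As in Bellec & Yang (2020, Lemma 5.2), we now bin each ordered class. Divide $(0,1]$ into at most $2\delta^{-2}$ intervals of length at most $\delta^2$. From each class, keep one point for each interval that contains a value $x^{\mathsf T}M_{t'}x$. These points form the required net. ∎

### A.2. Upper bound in Theorem 1 and proof of Proposition 2

For $a\in\mathcal V$, let $|a|_*=0$ in the Gaussian case and $|a|_*=\max_j|a_j|\mu_j^{-1/2}$ in the Poisson case. In both cases
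$$\log Ee^{\vartheta a^{\mathsf T}\varepsilon}\le\frac{\vartheta^2\|a\|^2}{2(1-|\vartheta||a|_*/3)}\qquad(|\vartheta||a|_*<3).$$
Bernstein's inequality (Boucheron et al., 2013, §2.4) gives
$$\Pr\{|a^{\mathsf T}\varepsilon|>\|a\|(2s)^{1/2}+s|a|_*/3\}\le2e^{-s}. \tag{A1}$$

For $t\in\mathcal T$ we have $1-\bar\eta\le x^{\mathsf T}M_tx\le\|M_tx\|\le(x^{\mathsf T}M_tx)^{1/2}$. It follows that $x^{\mathsf T}u_t\ge(1-\bar\eta)^{1/2}$, and that the normalization $M_tx\mapsto u_t$ is Lipschitz with constant $2/(1-\bar\eta)$.

Let $U=\{u_t:t\in\mathcal T\}$. For large $k$, Proposition 1(iii) provides nets $N_j\subseteq U$ of radius $\delta_j=2^{-j}/\log^2k$, for $j\ge0$, with
$$\log|N_j|\le(p-1)\log k+C_1(j+\log\log k).$$
The constant $C_1$ depends only on $p$ and $\bar\eta$. Put $s_j=(p-1)\log k+(C_1+1)(j+\log\log k)$.

For $j\ge1$, link each point of $N_j$ to a nearest point of $N_{j-1}$, and apply (A1) with $s=s_j$ to their difference. For $u\in N_0$, apply (A1) with $s=s_0$ to $u-(x^{\mathsf T}u)x$. All these bounds hold outside an event of probability at most $\sum_j2|N_j|e^{-s_j}\le4/\log k$.

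Off that event, the links from any $N_J$ down to $N_0$ contribute at most
$$\sum_{j\ge1}\delta_{j-1}\{(2s_j)^{1/2}+s_j\mu_-^{-1/2}/3\}=O(1/\log k),$$
with the second term absent in the Gaussian case. In the Poisson case we also have $s_0|u-(x^{\mathsf T}u)x|_*\le2\zeta s_0=o(1)$, because $x=u_0\in U$. Letting $J\to\infty$ gives
$$\sup_{\mathcal T}|Z_t^*|\le\max_{(1-\bar\eta)^{1/2}\le a\le1}\big\{a|\varepsilon_0|+(1-a^2)^{1/2}(2s_0)^{1/2}\big\}+o(1).$$

Fix $z>0$. For large $k$, the function $az+(1-a^2)^{1/2}(2s_0)^{1/2}$ decreases on this range of $a$. Since $p\ge2$, we have $(2s_0)^{1/2}=\{2(p-1)\log k\}^{1/2}+o(1)$. Therefore
$$\Pr\Big[\sup_{\mathcal T}|Z_t^*|\le\{2(p-1)\bar\eta\log k\}^{1/2}+(1-\bar\eta)^{1/2}z+o(1)\Big]\ge\Pr(|\varepsilon_0|\le z)-\frac4{\log k}.$$

In the Gaussian case the $o(1)$ term is uniform over designs. Taking $z$ just above $z_{1-\alpha/2}$ proves $c_\alpha^*\le\bar c_k+o(1)$.

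In the Poisson case the cumulant of $\varepsilon_0$ of order $l\ge3$ has absolute value at most $\zeta^{l-2}\to0$, so $\varepsilon_0$ is asymptotically standard normal. Taking $z$ just below $z_{1-\alpha/2}$ proves Proposition 2. ∎

### A.3. Lower bound in Theorem 1

We first show that each penalty can select an initial segment of a list of regressors.

**Lemma 1.** Let $\dim\mathcal V\le k$ and $b_{il}\in\mathcal V$ for $1\le i\le p$, $1\le l\le m$. For $\mathbf n\in\{0,\dots,m\}^p$, let $Q_{\mathbf n}$ project on the orthogonal complement of $\{b_{il}:l\le n_i\}$. Suppose that $x^{\mathsf T}Q_{\mathbf n}x>1-\bar\eta$ for all $\mathbf n$ in a set $\mathcal N$. Then $c_\alpha(p,k,\bar\eta)$ is at least the $1-\alpha$ quantile of $\max_{\mathcal N}|x^{\mathsf T}Q_{\mathbf n}\varepsilon|/\|Q_{\mathbf n}x\|$.

*Proof.* Take $K_i=\sum_l\Lambda^{-2l}b_{il}b_{il}^{\mathsf T}$ and $t_i=\Lambda^{2n_i+1}$. In $K(t)$, terms with $l\le n_i$ have coefficient at least $\Lambda$, and the others have coefficient at most $1/\Lambda$. Thus $M_t\to Q_{\mathbf n}$ as $\Lambda\to\infty$. For large $\Lambda$ these finitely many points lie in $\mathcal T$, since $\mathrm{EDF}\le\dim\mathcal V$ and the overlap inequality is strict. Their statistics converge almost surely, and the portmanteau theorem for closed sets gives the claim. ∎

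*Step 1: random lists.* Let $m=\lfloor k\rfloor-1$, let $\mathcal V=\mathbb R^{m+1}$, and let $x$ be the first coordinate vector. Put $\delta=1/\log m$ and $q=\lceil\log^4m\rceil$. Let $\mathcal J$ consist of the $\mathbf n$ for which $n_1,\dots,n_{p-1}$ are multiples of $q$ in $[0,m/p]$ and $\sum_{i=1}^pn_i=m$. Then
$$\{m/(pq)\}^{p-1}\le|\mathcal J|\le(m+1)^p.$$

Draw independent standard Gaussian vectors $b'_{il}\in\mathbb R^{m+1}$. For $\mathbf n\in\mathcal J$, the $m$ vectors with $l\le n_i$ almost surely span a hyperplane. Its unit normal $\nu_{\mathbf n}$, given a random sign, is uniform on the sphere. Write $\nu_{\mathbf n}=(\nu_{\mathbf n,0},\nu_{\mathbf n,\perp})$, separating the first coordinate.

The ratio $T_{\mathbf n}=m^{1/2}|\nu_{\mathbf n,0}|/\|\nu_{\mathbf n,\perp}\|$ is the absolute value of a Student variable with $m$ degrees of freedom. Call $\mathbf n$ *good* if $1<T_{\mathbf n}<1+\delta$. For large $m$ this has probability at least $c_0\delta$, where $c_0>0$ is absolute.

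*Step 2: near orthogonality.* Distinct $\mathbf n,\mathbf n'\in\mathcal J$ have $m-q'$ vectors in common, where $q'\ge q$. Conditionally on the common vectors, the two normals are determined by disjoint sets of Gaussian vectors. They are therefore independent and uniform on the unit sphere of the same $(q'+1)$-dimensional space.

A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\delta$ with probability at most $e^{-d\delta^2/2}$ (Ball, 1997, Lemma 2.2). So the event $\mathcal E$ that $|\nu_{\mathbf n}^{\mathsf T}\nu_{\mathbf n'}|\le\delta$ for all distinct pairs fails with probability at most
$$2(m+1)^{2p}e^{-q\delta^2/2}=o(\delta).$$
The expectation of $1_{\mathcal E}$ times the number of good indices is then at least $\{c_0\delta-o(\delta)\}|\mathcal J|$. Fix a realization in $\mathcal E$ whose set $\mathcal N$ of good indices has size at least $c_0\delta|\mathcal J|/2$. It satisfies
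$$\log|\mathcal N|\ge(p-1)\log k-O(\log\log k). \tag{A2}$$

*Step 3: setting the overlap.* Put $\bar v=\bar\eta/(1-\bar\eta)$ and $\kappa=(\bar v/m)^{1/2}$. Obtain $b_{il}$ by multiplying the first coordinate of $b'_{il}$ by $\kappa$. Then $Q_{\mathbf n}$ projects on the line through $(\nu_{\mathbf n,0}/\kappa,\nu_{\mathbf n,\perp})$.

The overlap $\eta_{\mathbf n}=1-x^{\mathsf T}Q_{\mathbf n}x$ satisfies $\eta_{\mathbf n}/(1-\eta_{\mathbf n})=\bar v/T_{\mathbf n}^2$. For good $\mathbf n$ this gives $(1-2\delta)\bar\eta\le\eta_{\mathbf n}<\bar\eta$. Moreover,
$$\frac{x^{\mathsf T}Q_{\mathbf n}\varepsilon}{\|Q_{\mathbf n}x\|}=(1-\eta_{\mathbf n})^{1/2}\varepsilon_0+\eta_{\mathbf n}^{1/2}e_{\mathbf n}^{\mathsf T}\varepsilon,\qquad e_{\mathbf n}=\pm\frac{(0,\nu_{\mathbf n,\perp})}{\|\nu_{\mathbf n,\perp}\|}. \tag{A3}$$
Good indices have $\nu_{\mathbf n,0}^2\le4/m$. For distinct good indices and large $m$, it follows that
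$$|e_{\mathbf n}^{\mathsf T}e_{\mathbf n'}|\le\frac{\delta+4/m}{1-4/m}\le2\delta .$$

*Step 4: the maximum.* For centred Gaussian vectors with unit variances, decreasing the correlations makes the maximum stochastically larger (Slepian, 1962). Thus $\max_{\mathcal N}e_{\mathbf n}^{\mathsf T}\varepsilon$ stochastically dominates
$$(2\delta)^{1/2}G_0+(1-2\delta)^{1/2}\max_{1\le j\le|\mathcal N|}G_j=(2\log|\mathcal N|)^{1/2}+o_p(1),$$
where the $G_j$ are independent standard normal. The same holds for $\max_{\mathcal N}(-e_{\mathbf n}^{\mathsf T}\varepsilon)$.

Use the extreme whose sign agrees with $\varepsilon_0$. By (A2) and $\delta(\log k)^{1/2}\to0$, the largest absolute value in (A3) is at least
$$(1-\bar\eta)^{1/2}|\varepsilon_0|+\{2(p-1)\bar\eta\log k\}^{1/2}-o_p(1).$$
Lemma 1 gives $c_\alpha\ge\bar c_k-o(1)$. Together with Section A.2 and $c_\alpha\le c_\alpha^*$, this proves Theorem 1. ∎

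### A.4. Proof of Proposition 3

Work in a common eigenbasis, in which $K_i=\operatorname{diag}(\kappa_{ij})$. The $j$th diagonal entry of $M_t$ is
$$\int_0^11\Big\{1+\sum_it_i\kappa_{ij}\le1/s\Big\}\,ds .$$
Hence $|x^{\mathsf T}M_t\varepsilon|\le X=\max_A|\sum_{j\in A}x_j\varepsilon_j|$, where $A$ ranges over the index sets cut out by half-spaces of $\mathbb R^p$.

This class has Vapnik–Chervonenkis dimension at most $p+1$. Its metric entropy at radius $\delta$, in $L_2$ of the probability measure $(x_j^2)$, is therefore at most a constant times $p\log(e/\delta)$ (van der Vaart & Wellner, 1996, Theorem 2.6.4). Dudley's entropy bound gives $EX\le Cp^{1/2}$.

Since $X$ is 1-Lipschitz in $\varepsilon$, Gaussian concentration gives $\Pr(X>EX+s)\le e^{-s^2/2}$. Finally, $|Z_t|\le(1-\bar\eta)^{-1/2}X$ on $\mathcal T$. ∎

### A.5. Proof of Proposition 4

Let $\Delta(t)=\det\{I+K(t)\}$ and $t^{\mathbf n}=\prod_{i\ge2}t_i^{n_i}$. Expand the determinant and the adjugate as
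$$\Delta(t)=\sum_{\mathbf n}D_{\mathbf n}(t_1)t^{\mathbf n},\qquad \Delta(t)M_t=\sum_{\mathbf n}A_{\mathbf n}(t_1)t^{\mathbf n}.$$
Fix a unit vector $u$. By the matrix determinant lemma, the coefficient of $t^{\mathbf n}$ in $P(t,z)=\det\{I+K(t)+zuu^{\mathsf T}\}$ is
$$P_{\mathbf n}(t_1,z)=D_{\mathbf n}(t_1)+z\,u^{\mathsf T}A_{\mathbf n}(t_1)u .$$

For $t_1\ge0$ and $z>-1$, the matrix $\Sigma=I+t_1K_1+zuu^{\mathsf T}$ is positive definite. Expansion in principal minors gives
$$P_{\mathbf n}(t_1,z)=\det\Sigma\,\sum_J\det(B_J^{\mathsf T}\Sigma^{-1}B_J),$$
where $B_J$ runs over the choices of $n_i$ columns from each $B_i$, $i\ge2$.

If no such choice is linearly independent, then $D_{\mathbf n}$ and $A_{\mathbf n}$ vanish and we discard $\mathbf n$. Otherwise $P_{\mathbf n}>0$ throughout this range. Taking $z=0$, $z\to\infty$ and $z\to-1$ shows that $D_{\mathbf n}>0$ and $0\preceq A_{\mathbf n}\preceq D_{\mathbf n}I$.

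Set $M^{(\mathbf n)}=A_{\mathbf n}/D_{\mathbf n}$ and $w_{\mathbf n}(t)=D_{\mathbf n}(t_1)t^{\mathbf n}/\Delta(t)$. This gives the first identity in (4). The second follows from $t_i\,\partial\log\Delta/\partial t_i=g_i(t)$.

It remains to prove monotonicity. A polynomial is *stable* if it has no zero at which every variable has positive imaginary part. We use two facts (Wagner, 2011, §2):

- The polynomial $\det(I+\sum_jz_jC_j)$ is stable when the $C_j$ are positive semidefinite.
- Differentiating a stable polynomial, or setting a variable to a real value, gives a stable or identically zero polynomial.

Hence $P$, $P_{\mathbf n}$ and $D_{\mathbf n}$ are stable. Let $h=u^{\mathsf T}A_{\mathbf n}u/D_{\mathbf n}$. If $\operatorname{Im}t_1>0$ and $\operatorname{Im}h(t_1)>0$, then $z=-1/h(t_1)$ has positive imaginary part and $P_{\mathbf n}(t_1,z)=0$, contradicting stability. So $\operatorname{Im}h\le0$ on the upper half-plane.

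On $[0,\infty)$ the rational function $h$ is real and has no pole. Therefore $h'(t_1)=\lim_{s\downarrow0}s^{-1}\operatorname{Im}h(t_1+\mathrm is)\le0$. As $u$ was arbitrary, $M^{(\mathbf n)}$ is nonincreasing. ∎

### A.6. Proof of Theorem 2

Define the linear functionals $\iota(M)=x^{\mathsf T}Mx$ and $R(M)=x^{\mathsf T}M\varepsilon-\iota(M)\varepsilon_0$. Then
$$\hat\beta_t-\theta_t=\varepsilon_0+R(M_t)/\iota(M_t). \tag{A4}$$

*Step 1: one ordered family.* We claim that, for each $\mathbf n$ and all $a,b>0$,
$$\Pr\big[\,|R(M)|>a\iota(M)+b\{1-\iota(M)\}\text{ for some }M=M^{(\mathbf n)}(t_1)\big]\le2e^{-2ab}. \tag{A5}$$
The argument combines Naimark's dilation with the inequality of Anderson (1955).

By continuity it suffices to treat finitely many members $C_1\preceq\dots\preceq C_J$ of the family. Put $C_0=0$, $C_{J+1}=I$ and $E_j=C_j-C_{j-1}$. With independent standard Gaussian vectors $\xi_j$, realize the noise as $\varepsilon=\sum_{j=1}^{J+1}E_j^{1/2}\xi_j$.

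The sums $X_j=\sum_{l\le j}x^{\mathsf T}E_l^{1/2}\xi_l$ have the law of Brownian motion at times $\iota(C_j)$, and $E(X_j\mid\varepsilon)=x^{\mathsf T}C_j\varepsilon$. So the Brownian bridge values $X_j-\iota(C_j)X_{J+1}$ equal $R(C_j)$ plus a centred Gaussian vector independent of $\varepsilon$.

By Anderson's inequality, adding an independent vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set. A Brownian bridge on $[0,1]$ crosses the line $as+b(1-s)$ with probability $e^{-2ab}$ (Doob, 1949). These two facts prove (A5).

*Step 2: allocating the error.* Let $|\mathbf n|=\sum_{i\ge2}n_i$ and $\rho=k/(k+p-1)$. Put $\varpi_{\mathbf n}=(1-\rho)^{p-1}\rho^{|\mathbf n|}$, so that $\sum\varpi_{\mathbf n}\le1$. When $p=1$ there is a single index, and we set $\varpi=1$.

The quantity $L_{\mathbf n}=\log\{2/(\alpha_2\varpi_{\mathbf n})\}$ is positive. It is a nondecreasing affine function of $|\mathbf n|$ whose value at $k$ is $L$. Hence (4) gives
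$$\sum_{\mathbf n}w_{\mathbf n}(t)L_{\mathbf n}\le L\qquad\text{whenever }\mathrm{EDF}(t)\le k. \tag{A6}$$

Take $a=(L\bar v/2)^{1/2}$ and $b=\{L/(2\bar v)\}^{1/2}$, so that $2ab=L$. Put $s_{\mathbf n}=(L_{\mathbf n}-L)/\{2(a+b)\}$. Then
$$s_{\mathbf n}>-\frac{ab}{a+b}>-\min(a,b),\qquad 2(a+s_{\mathbf n})(b+s_{\mathbf n})=L_{\mathbf n}+2s_{\mathbf n}^2\ge L_{\mathbf n}.$$
Apply (A5) with $a+s_{\mathbf n}$ and $b+s_{\mathbf n}$, and sum over $\mathbf n$. With probability at least $1-\alpha_2$, every $M=M^{(\mathbf n)}(t_1)$ satisfies
$$|R(M)|\le a\iota(M)+b\{1-\iota(M)\}+s_{\mathbf n}.$$

*Step 3: averaging.* Average the last inequality with weights $w_{\mathbf n}(t)$. By (A6), the shifts $s_{\mathbf n}$ have nonpositive mean. Linearity and (4) then give $|R(M_t)|/\iota(M_t)\le a+bv_t$. Since $|\varepsilon_0|\le z_{1-\alpha_1/2}$ with probability $1-\alpha_1$, the result follows from (A4). ∎

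### A.7. Proof of Theorem 3

For the upper bound, apply Theorem 2 with $\alpha_1=\alpha_2=\alpha/2$ and $\bar v=\bar\eta/(1-\bar\eta)\le2\bar\eta$. On $\mathcal T$ we have $v_t\le\bar v$ and $\mathcal I(t)\le1$. Thus $c_\alpha\le z_{1-\alpha/4}+2(\bar\eta L)^{1/2}$, which has the stated order.

For the lower bound, let $c$ denote positive absolute constants. Since $0\in\mathcal T$,
$$c_\alpha\ge z_{1-\alpha/2}\ge c\{\log(1/\alpha)\}^{1/2}. \tag{A7}$$
This settles $p=1$.

For $p\ge2$, put $\eta=\bar\eta/2$. We use $d$ orthogonal copies of $\mathbb R^m$, with $m\ge2$. In each copy choose a unit vector $x'$ and unit vectors $e_1,\dots,e_m\perp x'$ that form a regular simplex. Let $x$ be the sum of the $d$ copies of $x'$, divided by $d^{1/2}$. We arrange that, separately in each copy and for any chosen $j$, a limit of the matrices $M_t$ maps
$$x'\mapsto(1-\eta)x'+\{\eta(1-\eta)\}^{1/2}e_j. \tag{A8}$$

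*Case $k\ge p$.* Take $d=\lfloor p/2\rfloor$ and $m=\lfloor k/d\rfloor$, so that $\dim\mathcal V\le k$. The vectors $a_j=(1-\eta)^{1/2}x'+\eta^{1/2}e_j$ form a basis of $\mathbb R^m$. Give each copy two penalties, whose lists in Lemma 1 are the dual basis in increasing and in decreasing order. The first $j-1$ vectors of one list and the first $m-j$ of the other span $a_j^\perp$. This gives (A8).

*Case $k<p$.* Take $d=\min(\lfloor k\rfloor,\lfloor p/2\rfloor)$ and $m=\lfloor p/d\rfloor$. Give each copy the $m$ rank-one kernels $b_jb_j^{\mathsf T}$, where $b_j=\eta^{1/2}x'-(1-\eta)^{1/2}e_j$. In each copy, let one inverse penalty tend to infinity and set the others to zero. Then $\mathrm{EDF}<d\le k$, and (A8) holds in the limit.

In both cases unused penalties have $t_i=0$, and the limiting overlap is $\eta<\bar\eta$. As in Lemma 1, and because $\alpha\le1/2$, the value $c_\alpha$ is at least the median of
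$$X=(1-\eta)^{1/2}\varepsilon_0+(\eta/d)^{1/2}\sum_{\text{copies}}\max_je_j^{\mathsf T}\varepsilon .$$
Each maximum has mean at least that of the maximum of $m$ independent standard normal variables, so $EX\ge c(\bar\eta d\log m)^{1/2}$. Also $X$ is a maximum of linear forms of unit norm. It therefore has variance at most one, and its median is at least $EX-1$.

Let $k_-$ and $k_+$ be the smaller and larger of $k$ and $p-1$. In both cases $k_-\le2d$ and $k_+/k_-\le m+1$. Hence
$$\Psi(p,k)\le k_-\{1+\log(1+k_+/k_-)\}\le c^{-1}d\log m .$$
Thus $c_\alpha\ge c(\bar\eta\Psi)^{1/2}-1$. Combining this with (A7), whose right side is bounded away from zero, proves the theorem. ∎

### A.8. Proof of Proposition 5

Each projected design replaces $K(t)$ by its compression to a hyperplane. By eigenvalue interlacing, its degrees of freedom are at most $\mathrm{EDF}(t)$. Two applications of Theorem 2 show that, with probability at least $1-\alpha$,
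$$|\hat\beta_{a,t}-\theta_{a,t}|\le r_a(t),\qquad|\hat\phi_t-E\hat\phi_t|\le r_V(t)$$
for all $t$ with $\mathrm{EDF}(t)\le k$. The normal equation $x^{\mathsf T}M_t(y-\hat\beta_{a,t}x-\hat\phi_tV)=0$ gives $\hat d_t=\pi_t\hat\phi_t$. Hence $|d_t|\le|\hat d_t|+|\pi_t|r_V(t)$ on the same event, and the inclusion follows. ∎
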